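# Rematched Conformal Prediction: Exact Class- and Covariate-Conditional Coverage with Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction can guarantee coverage on finitely many overlapping groups. Conditioning on the value of a continuous covariate or label is impossible without assumptions. We show that one prediction set can satisfy both pointwise guarantees, with equality and at every sample size, once the odds ratio between covariates and label is known. Both marginals may be unknown, and no smoothness is needed. The guarantees also hold within overlapping and fractional groups. If the odds ratio is wrong, the same set keeps exact coverage on the groups of Kandinsky conformal prediction. Our method, *rematched conformal prediction*, reassigns labels to covariates several times and solves a linear program. It converges to the oracle set, at the optimal rate $n^{-1/2}$ in the basic case with bounded odds ratio and score. As the number of rematchings grows, it becomes uniformly optimal among all procedures with its guarantees. We also prove that no essentially larger class of conditional guarantees is attainable in this model, and that one unknown real parameter in the odds ratio can make every exact procedure trivial.

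## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns $n$ calibration examples into a set $\mathcal C(X)$ that contains the label $Y$ of a new example with probability $1-\alpha$. This probability is an average over the population. Ideally it would hold for every individual and for every value of the truth:

$$\mathbb P[Y\in\mathcal C(X)\mid X]=1-\alpha,\qquad \mathbb P[Y\in\mathcal C(X)\mid Y]=1-\alpha. \tag{1}$$

For continuous variables, neither equality admits an informative distribution-free solution (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

The usual response is to condition on less. Mondrian conformal prediction conditions on the cells of a partition (Vovk et al., 2005). Jung et al. (2023) and Gibbs et al. (2025) allow overlapping groups of covariates. Kandinsky conformal prediction (Bairaktari et al., 2025) handles all weight functions $\Phi(x,y)^\top\beta$ for a finite basis $\Phi$, and so places class- and covariate-conditional coverage in one framework. In that framework, (1) corresponds to the infinite-dimensional class of weights $f(x)+g(y)$. Quantile regression over this class interpolates any continuous sample.

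In this paper, we ask what must be known in order to reach (1) itself. Let $k(x,y)\ge0$ be a working model, such as a likelihood or a probabilistic classifier. We call it correct if the data have density

$$p(x,y)=u(x)\,k(x,y)\,v(y) \tag{2}$$

for some unknown functions $u$ and $v$. This specifies only the odds ratios $p(x,y)p(x',y')/\big(p(x,y')p(x',y)\big)$. Both marginals, and hence both conditional laws, remain unknown.

Our contributions are as follows.

1. **Exact coverage.** Our randomized prediction set has exact Kandinsky coverage under every distribution. Under (2) it also satisfies (1), and the coefficients of the weight functions may be arbitrary sums of a function of $x$ and a function of $y$. This holds for every $n$ and every sampling budget (Theorem 3.1).

2. **Efficiency.** For finite-valued bases, the set converges to the one given by population quantile regression over this infinite-dimensional class. A nearly linear number of sampling steps suffices, with no mixing or smoothness assumption (Theorem 3.2). For (1) with bounded odds ratio and score, the excess cost is $O(n^{-1/2})$ in every dimension (Theorem 3.3). Marginal coverage alone already forces this rate.

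3. **Optimality and limits.** At each fixed $n$, as the sampling budget grows, the method is at least as efficient as every procedure with the same guarantees, under every distribution of the form (2) (Theorem 4.1). Its weight class is essentially the largest possible (Theorem 4.3). Knowing the odds ratio up to one real parameter is not enough (Theorem 4.4).

The exact guarantees average over the calibration data. Conditionally on these data, we obtain them asymptotically when the score has no ties at the threshold. The paper is theoretical and reports no experiments.

### 1.1 Related Work

Our starting point is the weighted coverage framework of Bairaktari et al. (2025). Their test-time algorithm has expected error $O(d/n)$ for a $d$-dimensional class. Gibbs et al. (2025) obtain equality for finite-dimensional covariate classes by randomizing the dual of quantile regression, and we use the same dual. Duchi (2025) sharpens the training-conditional bounds. Recent work bounds the pointwise conditional error under regularity conditions (Min et al., 2026; Conrad et al., 2026). These results do not give exact pointwise coverage.

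Conditioning on unordered samples to remove nuisance functions is classical (Kalbfleisch, 1978), and (2) is the odds ratio model of Chen (2007). The resulting law on permutations, with a swap sampler, is that of the conditional permutation test (Berrett et al., 2020). Exchangeable copies are produced by the construction of Besag and Clifford (1989). Harchaoui et al. (2024) study limits of such permutation mixtures. Inverting a permutation test gives either equality in (1) separately, but the two sets differ and their union overcovers. The new step is to balance several rematched datasets jointly.

For a fully known distribution, optimizing subject to (1) is a capacity-constrained transport problem, whose dual was studied by Korman et al. (2015). If $Y$ is a parameter, (1) asks for a credible region that is also a confidence region. Earlier work treats this asymptotically for a given prior (Sweeting, 1999), or chooses the prior to make it hold (Müller and Norets, 2016; Duanmu et al., 2023). Here the prior is unknown and cannot be chosen.

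Our optimality proofs use complete sufficient statistics. Hoff (2023) and Tibshirani et al. (2026) use them for marginal coverage, and Li (2026) proves finite-sample optimality under covariate shift. Our analysis of the sampler borrows the entropy method of Guo et al. (1988).

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces with $\sigma$-finite reference measures. Fix $\alpha\in(0,1)$ and $n\ge1$, and write $\tau=1-\alpha$ and $N=n+1$. The calibration pairs $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)=(X_N,Y_N)$ are i.i.d. from $P$. The working model $k$, a real-valued score $S$, and two bounded bases $\Phi,\Psi$ with values in $\mathbb R^d,\mathbb R^{d'}$ are fixed measurable functions of $(x,y)$. They may be learned on separate data.

**Definition 2.1 (Odds Ratio Model).** $\mathcal M_k$ is the set of distributions with a density of the form (2), where $u,v\ge0$ are measurable.

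Following Bairaktari et al. (2025), the weighted coverage deviation of a randomized set function $\mathcal C$ is

$$\operatorname{wCD}(\mathcal C,\alpha,w)=\mathbb E\big[w(X,Y)(\mathbf 1\{Y\in\mathcal C(X)\}-\tau)\big].$$

The expectation is over the test pair and the internal randomness. A procedure is *exact for $w$ under $P$* if this quantity has mean zero over the calibration data. We use two weight classes:

$$\mathcal W_0=\{\Phi^\top\beta\},\qquad \mathcal W=\big\{\Phi(x,y)^\top\beta+\Psi(x,y)^\top(f(x)+g(y))\big\}.$$

Here $\beta\in\mathbb R^d$, and $f,g$ are arbitrary measurable functions with values in $\mathbb R^{d'}$. The first is the Kandinsky class. For $\Psi\equiv1$, exactness for the bounded members of $\mathcal W$ implies (1). We write $\overline{\mathcal W}$ for the closure of $\mathcal W$ under convergence in $P$-probability.

**Definition 2.2 (Cost).** The cost of a procedure is $\operatorname{cost}(\mathcal C)=\mathbb E[S(X,Y)\mathbf 1\{Y\in\mathcal C(X)\}]$, averaged over all randomness.

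At a given marginal coverage, cost is minimized by a sublevel set of $S$. If $p(y\mid x)>0$ and $S=1/p(y\mid x)$, cost is the expected size of $\mathcal C(X)$. For another score, the excess size over any competitor is at most the excess cost plus $\mathbb E|S-1/p(Y\mid X)|$.

The pinball loss of a residual $z$ is

$$\rho(z)=\tau z_++\alpha z_-=\max_{a\in[0,1]}(\tau-a)z.$$

We write $\operatorname{avg}$ for an average over a finite index set. The next lemma is linear programming duality for quantile regression.

**Lemma 2.3 (see Gutenbrunner and Jurečková, 1992).** For a finite set $E$, a vector $s\in\mathbb R^E$ and a subspace $\mathcal L\subseteq\mathbb R^E$,

$$\max_{a\in[0,1]^E,\ a-\tau\perp\mathcal L}\ \operatorname{avg}_e(\tau-a_e)s_e=\min_{w\in\mathcal L}\ \operatorname{avg}_e\rho(s_e-w_e),$$

and both optima are attained.

## 3 Rematched Conformal Prediction

This section presents the method, its guarantees and its applications. The proofs are in Appendix A.

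The method has two steps. The first creates new datasets from the same covariates and labels. For $D=(X_i,Y_i)_{i\le N}$ and a permutation $\sigma$ of $[N]$, put

$$D^\sigma=(X_i,Y_{\sigma(i)})_{i\le N},\qquad \kappa(\sigma)=\prod_i k(X_i,Y_{\sigma(i)}),\qquad Q(\sigma)=\frac{\kappa(\sigma)}{\sum_{\sigma'}\kappa(\sigma')}.$$

A *swap step* from $\sigma$ picks a uniform pair $\{i,i'\}$ and proposes $\sigma'=\sigma\circ(i\ i')$. It moves there with probability $\kappa(\sigma')/(\kappa(\sigma)+\kappa(\sigma'))$, where $0/0=0$. We allow two samplers $H(\sigma,\cdot)$, both reversible with respect to $Q$.

- The *swap sampler* draws $t$ uniformly from $\{0,\dots,T-1\}$ and makes $t$ swap steps.
- The *exact sampler* draws from $Q$, and stays at $\sigma$ if $\kappa\equiv0$.

> **Algorithm 1: Rematching**
>
> **Input:** $D$, $k$, a sampler $H$, and an integer $m$.
> 1. Set $\sigma_1=\mathrm{id}$ and draw $\sigma_0\sim H(\sigma_1,\cdot)$.
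> 2. Draw $\sigma_2,\dots,\sigma_m$ independently from $H(\sigma_0,\cdot)$.
>
> **Return:** $\sigma_1,\dots,\sigma_m$.

The output defines $mN$ *edges* $e=(\ell,i)$. Edge $(\ell,i)$ lies in *layer* $\ell$, *row* $i$ and *column* $\sigma_\ell(i)$. For a function $F$ of $(x,y)$, write $F_e=F(X_i,Y_{\sigma_\ell(i)})$. The second step selects edges of low score while balancing coverage in every layer, row and column.

> **Algorithm 2: Prediction Set Function**
>
> **Input:** $X_N$, the calibration data, $k$, $S$, $\Phi$, $\Psi$, $H$ and $m$.
> 1. Draw $U$ uniformly from $[0,1]$, and draw a random seed for Algorithm 1.
> 2. For a candidate label $y$, set $Y_N=y$ and run Algorithm 1.
> 3. Let $a(y)$ be the minimizer of least Euclidean norm of $\sum_e a_eS_e$ over $a\in[0,1]^{m\times N}$, subject to
> $$\sum_{e\in\text{layer }\ell}\Phi_e(a_e-\tau)=0,\quad \sum_{e\in\text{row }i}\Psi_e(a_e-\tau)=0,\quad \sum_{e\in\text{column }j}\Psi_e(a_e-\tau)=0$$
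> for all $\ell,i,j$.
>
> **Return:** $\mathcal C(X_N)=\{y:U<a_{(1,N)}(y)\}$.

The program is always feasible, since $a\equiv\tau$ satisfies the constraints.

**Theorem 3.1.** For all $n,m,T$ and either sampler, Algorithm 2 has the following properties.

(i) Under every distribution $P$, it is exact for all $w\in\mathcal W_0$.

(ii) Under every $P\in\mathcal M_k$, it is exact for all integrable $w\in\overline{\mathcal W}$. In particular, if $\Psi$ has a coordinate equal to $1$, both equalities in (1) hold almost surely.

The proof uses two symmetries. The test edge is always exchangeable with the other edges of the first layer, which gives (i). Under the model the layers are also exchangeable, so the test edge behaves like a uniform edge of the whole array. This gives (ii).

Exactness alone could be achieved by a coin flip. The next theorem shows that the method approaches the best exact set.

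**Theorem 3.2.** Let $P\in\mathcal M_k$ and $\mathbb E|S|<\infty$, and let $\Phi,\Psi$ take finitely many values. Then $\mathbb E\rho(S-w)$ has an integrable minimizer $q$ over $\overline{\mathcal W}$. Put $\mathcal C^*(x)=\{y:S(x,y)\le q(x,y)\}$. Let $n\to\infty$ with $m/\log n\to\infty$ and, for the swap sampler, $T/(n\log n)\to\infty$. Then

$$\mathbb E\big[\,|S-q|(X,Y)\ \mathbf 1\{Y\in\mathcal C(X)\,\triangle\,\mathcal C^*(X)\}\big]\to0.$$

Moreover, $\operatorname{cost}(\mathcal C)$ converges to the infimum of the cost over all randomized set functions, chosen with knowledge of $P$, that are exact for all integrable $w\in\overline{\mathcal W}$.

If $P(S=q)=0$, then also $\mathbb P[Y\in\mathcal C(X)\triangle\mathcal C^*(X)]\to0$, and $\sup_{w\in\mathcal W,\,|w|\le1}|\operatorname{wCD}(\mathcal C,\alpha,w)|\to0$ in probability.

For $\Psi\equiv1$ and $k>0$, the closure adds nothing. The competitors are then all set functions that satisfy (1) and are exact for $\mathcal W_0$ (Lemma A.5).

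The dual program has more parameters than there are observations, and they are not bounded in advance. The swap chain also need not have mixed. We show by an entropy argument that its law is nearly invariant under exchanging two similar covariates, or two similar labels. This local property is enough to turn any dual solution into a population competitor with almost the same truncated loss.

Under boundedness conditions we obtain a rate.

**Theorem 3.3.** Let $\Phi\equiv\Psi\equiv1$, $0\le S\le1$ and $P\in\mathcal M_k$. Suppose that $k>0$ and $k(x,y)k(x',y')\le\Lambda\,k(x,y')k(x',y)$ for all arguments. Take $m\ge48\Lambda N\log N$ and, for the swap sampler, $T\ge\Lambda^2N^7$. Then every randomized set function $\mathcal C'$ satisfying (1) under $P$ obeys

$$\operatorname{cost}(\mathcal C)\le\operatorname{cost}(\mathcal C')+\frac{C\Lambda^{5/2}}{\sqrt{n\min\{\alpha,1-\alpha\}}},$$

where $C$ is an absolute constant.

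### 3.1 Applications

**Pointwise Coverage Within Groups.** Let $Z$ be an attribute, possibly unobserved, and let $\mathcal G$ be a finite family of overlapping groups. As in Bairaktari et al. (2025), suppose the membership probabilities are known, and take $\Psi_G(x,y)=\mathbb P[Z\in G\mid X=x,Y=y]$. Under (2), Theorem 3.1 and the tower property give, for all $G\in\mathcal G$,

$$\mathbb P[Y\in\mathcal C(X)\mid X,\ Z\in G]=\mathbb P[Y\in\mathcal C(X)\mid Y,\ Z\in G]=1-\alpha.$$

**Known Likelihood, Unknown Prior.** In many inverse problems the density of the measurement $X$ given the signal $Y$ is known, while the law of $Y$ is seen only through examples. Take $k$ to be this density. Then $\mathcal C$ is an exact confidence set at almost every signal. It is also an exact credible set for the true, unknown prior.

**Distribution Shifts.** Model (2) allows the calibration law to differ from $k$ by a covariate shift and a label shift together. The test law may then shift again. If its density relative to $P$ lies in $\mathcal W$, coverage remains exactly $1-\alpha$. With $\Psi\equiv1$, this includes every absolutely continuous covariate shift, every such label shift, and their mixtures. No shift is estimated.

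**Approximate Models.** Suppose the data come from some $P'\notin\mathcal M_k$. Part (i) is unaffected. For bounded $w\in\mathcal W$, part (ii) and Pinsker's inequality bound the absolute expected deviation by $\|w\|_\infty\inf_{P\in\mathcal M_k}\sqrt{2N\,\mathrm{KL}(P'\|P)}$.

## 4 Optimality and Limits

We now compare the method with arbitrary randomized procedures. The proofs are in Appendix B.

**Theorem 4.1.** Fix $n$, and let $\mathcal C'$ be any procedure with properties (i) and (ii) of Theorem 3.1. Let $\mathcal C_m$ be Algorithm 2 with the exact sampler. For every $P\in\mathcal M_k$ with $\mathbb E|S|<\infty$,

$$\limsup_{m\to\infty}\operatorname{cost}(\mathcal C_m)\le\operatorname{cost}(\mathcal C').$$

The competitor may have been designed for this particular $P$. The dependence on $n$ in Theorem 3.3 is also optimal.

**Proposition 4.2.** There is an instance of Theorem 3.3 with $\Lambda=1$ in which a set satisfying (1) has cost zero, while every procedure with exact marginal coverage under all distributions has cost at least $(1-o(1))\sqrt{\alpha\tau/(2\pi n)}$.

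For the last two results, let $\bar a(x,y)=\mathbb P[y\in\mathcal C'(x)]$, averaged over calibration data from $P$. Where $\bar a=\tau$, the procedure is no more informative than a coin flip. Everywhere else, the attainable weight classes must have our form.

**Theorem 4.3.** Let $\mathcal V$ be any countable class of bounded weight functions. Suppose $\mathcal C'$ is exact for $\mathcal V$ under every distribution in $\mathcal M_k$, and fix $P\in\mathcal M_k$. Then $\{\bar a\ne\tau\}$ is covered, up to a $P$-null set, by countably many sets $G_t$ with the following property. There is a finite bounded basis $\Psi_t$ such that every $w\in\mathcal V$ has the form $\Psi_t(x,y)^\top(f(x)+g(y))$ on $G_t$.

**Theorem 4.4.** Let $k_\theta=k\,e^{\theta\psi}$ be positive and integrable for $\theta$ in an open interval. Suppose the $N!$ sums $\sum_i\psi(x_i,y_{\sigma(i)})$ are distinct for almost every dataset. If $\mathcal C'$ satisfies the first equality of (1) under every $P\in\bigcup_\theta\mathcal M_{k_\theta}$, then $\bar a=\tau$ almost everywhere. The same holds for the second equality.

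For example, the hypotheses hold on $\mathbb R^2$ with $k_\theta=\exp(\theta xy-x^2/2-y^2/2)$ and $|\theta|<1$.

## A Proofs and Remarks from Section 3

### A.1 Proofs from Section 3

We first show that, under the model, the observed dataset is exchangeable with the rematched ones. Let $\pi_1$ be an independent uniform permutation. Shuffle the labels by setting $\tilde Y_{\pi_1(j)}=Y_j$, and put $\tilde D=(X_i,\tilde Y_i)_i$ and $\pi_\ell=\pi_1\sigma_\ell$. Then $\tilde D^{\pi_\ell}=D^{\sigma_\ell}$. This only renames the columns, so the linear program is unchanged. In this appendix, $\kappa$, $Q$, $H$ and column indices refer to $\tilde D$.

**Lemma A.1.** Let $P\in\mathcal M_k$. Given $\tilde D$, the permutation $\pi_0$ has law $Q$. Given $\mathcal F=(\tilde D,\pi_0)$, the permutations $\pi_1,\dots,\pi_m$ are i.i.d. with law $\mu=H(\pi_0,\cdot)$. Each $D^{\sigma_\ell}$ has law $P^N$.

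*Proof.* The joint density of $(\tilde D,\pi_1)$ is $\frac1{N!}\prod_iu(x_i)\prod_jv(\tilde y_j)\,\kappa(\pi_1)$. Hence $\pi_1\sim Q$ given $\tilde D$. The sampler commutes with renaming the columns. By reversibility, the conditional law of all the permutations is

$$Q(\pi_1)H(\pi_1,\pi_0)\prod_{\ell\ge2}H(\pi_0,\pi_\ell)=Q(\pi_0)\prod_{\ell\ge1}H(\pi_0,\pi_\ell).$$

Thus $(\tilde D,\pi_\ell)$ has the same law as $(\tilde D,\pi_1)$. Finally, $\tilde D^{\pi_1}=D$. ∎

**Proof of Theorem 3.1.** Let $a$ be the solution at the true test label, and let $w$ be integrable. The least-norm solution is unique and is a semialgebraic, hence measurable, function of the program's coefficients. By uniqueness, it commutes with renaming layers, rows and columns.

Reorder the $N$ pairs by a permutation $\gamma$, and replace each $\sigma_\ell$ by $\gamma^{-1}\sigma_\ell\gamma$. This preserves the joint law of the data and the permutations, and it permutes the rows. So under any $P$,

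$$\mathbb E\operatorname{wCD}(\mathcal C,\alpha,w)=\mathbb E\big[w_{(1,N)}(a_{(1,N)}-\tau)\big]=\mathbb E\operatorname{avg}_{e\in\text{layer }1}w_e(a_e-\tau).$$

The layer constraint now gives (i). If $P\in\mathcal M_k$, the layers are exchangeable by Lemma A.1, and therefore

$$\mathbb E\operatorname{wCD}(\mathcal C,\alpha,w)=\mathbb E\operatorname{avg}_ew_e(a_e-\tau). \tag{3}$$

For $w\in\mathcal W$, the three families of constraints make this average zero. Any $w\in\overline{\mathcal W}$ is a $P$-almost sure limit of members of $\mathcal W$. Each of the finitely many edges carries a pair with law $P$, so the average is still zero almost surely. This proves (ii). Taking $w=f(x)$ and $w=g(y)$ gives (1). ∎

Applying (3) to $w=S$ gives $\operatorname{cost}(\mathcal C)=\mathbb E\operatorname{avg}_ea_eS_e$. By Lemma 2.3,

$$\operatorname{cost}(\mathcal C)=\tau\,\mathbb ES-\mathbb E\hat V,\qquad \hat V=\min_{f,g,\beta}\operatorname{avg}_{e=(\ell,i)}\rho\big(S_e-\Phi_e^\top\beta_\ell-\Psi_e^\top(f_i+g_{\pi_\ell(i)})\big). \tag{4}$$

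To bound $\hat V$ from below we need three lemmas. The first handles unbounded dual variables. Put $\rho_K=\min(\rho,K)$, and define

$$V=\inf_{w\in\overline{\mathcal W}}\mathbb E\rho(S-w),\qquad V_K=\inf_{w\in\overline{\mathcal W}}\mathbb E\rho_K(S-w).$$

**Lemma A.2.** If $\mathbb E|S|<\infty$, then $V_K\uparrow V$, and an integrable $q\in\overline{\mathcal W}$ attains $V$.

*Proof.* Let $V_\infty=\lim_KV_K\le V<\infty$. Choose $w_j\in\overline{\mathcal W}$ with $\mathbb E\rho_{2^j}(S-w_j)\le V_\infty+1/j$, and put

$$Z_j=(S-w_j)\mathbf 1\{\rho(S-w_j)\le2^j\}.$$

By Markov's inequality and the Borel–Cantelli lemma, $Z_j=S-w_j$ for all large $j$, almost surely. Also $\mathbb E\rho(Z_j)\le V_\infty+1/j$, so $(Z_j)$ is bounded in $L^1$.

By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit $Z$. The corresponding means of $S-w_j$ have the same limit. Since $\overline{\mathcal W}$ is a closed linear space, $q=S-Z$ belongs to it. Convexity and Fatou's lemma give $\mathbb E\rho(S-q)\le V_\infty$. ∎

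The second lemma replaces a mixing bound. A pair $p$ of rows, or of columns, defines an involution $\sigma\mapsto\sigma^p$ that exchanges their partners. Let $E_p$ be the Markov kernel that resamples $\sigma$ from $\{\sigma,\sigma^p\}$ with probabilities proportional to $\kappa$. A swap step is the average of $E_p$ over row pairs. It is also the average over column pairs.

**Lemma A.3.** Let $P\in\mathcal M_k$. For the swap sampler, averaging over either kind of pair,

$$\mathbb E\operatorname{avg}_p\|\mu-\mu E_p\|_1^2\le\frac{2N\log N}{T}.$$

For the exact sampler, $\mu=\mu E_p$.

*Proof.* Let $\mu_t$ be the law after $t$ steps from $\pi_0$. The chain rule for relative entropy and Pinsker's inequality give

$$\mathrm{KL}(\mu_t\|Q)-\mathrm{KL}(\mu_tE_p\|Q)=\mathrm{KL}(\mu_t\|\mu_tE_p)\ge\tfrac12\|\mu_t-\mu_tE_p\|_1^2.$$

By convexity, $\mathrm{KL}(\mu_{t+1}\|Q)\le\operatorname{avg}_p\mathrm{KL}(\mu_tE_p\|Q)$. Summing over $t$ yields

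$$\sum_{t<T}\operatorname{avg}_p\|\mu_t-\mu_tE_p\|_1^2\le2\log(1/Q(\pi_0)).$$

Since $\pi_0\sim Q$, the right side has mean at most $2\log N!$. Now use $\mu=\operatorname{avg}_{t<T}\mu_t$ and convexity. The last claim holds because $QE_p=Q$. ∎

For the third lemma, let $r=dP/d(P_X\otimes P_Y)$. By (2), $r$ equals $k$ times a function of $x$ and a function of $y$, both almost surely positive. Swap probabilities can therefore be computed from $r$.

Fix $\varepsilon>0$. Choose finite partitions of $\mathcal X$ and $\mathcal Y$ into cells $A$ and $B$ of positive probability, and functions $\bar r,\bar S,\bar\Phi,\bar\Psi$ constant on each rectangle $A\times B$, such that

$$\|r-\bar r\|_{L^1(P_X\otimes P_Y)}\le\varepsilon,\qquad \mathbb E|S-\bar S|\le\varepsilon,\qquad P\big((\Phi,\Psi)\ne(\bar\Phi,\bar\Psi)\big)\le\varepsilon. \tag{5}$$

This is possible under the hypotheses of Theorem 3.2, because rectangles generate the product $\sigma$-field. We take $\bar\Phi$ to have values in the range of $\Phi$.

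Write $i\in A$ if $X_i\in A$, and $j\in B$ if $\tilde Y_j\in B$. Let $N_A$ and $N_B$ count these indices. Define

$$R(i,j)=\frac{P(A\times B)}{N_AN_B}\quad(i\in A,\ j\in B),\qquad \Gamma(i,j,i'',j'')=\frac{\mu\{\sigma(i)=j,\ \sigma(i'')=j''\}}{N^2}.$$

**Lemma A.4.** Under the hypotheses of Theorem 3.2, $\limsup_n\mathbb E\|\Gamma-R\otimes R\|_1\le16\varepsilon$.

*Proof.* Let $\mathcal A_1,\dots,\mathcal A_4$ be the operators that average an array over one index within its cell. Each is an $\ell_1$ contraction. Let $\mu^p$ be the image of $\mu$ under $\sigma\mapsto\sigma^p$.

For $p=\{i,i'\}$ and $i''\notin p$, the law of $(\sigma(i'),\sigma(i''))$ under $\mu$ is the law of $(\sigma(i),\sigma(i''))$ under $\mu^p$. Bounding the two remaining values of $i''$ trivially, we obtain

$$\|\Gamma-\mathcal A_1\Gamma\|_1\le\frac4N+\sum_A\frac1{NN_A}\sum_{i\ne i'\in A}\|\mu-\mu^{\{i,i'\}}\|_1. \tag{6}$$

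Put $\Delta_p(\sigma)=|\kappa(\sigma)-\kappa(\sigma^p)|/(\kappa(\sigma)+\kappa(\sigma^p))$. Summing over the sets $\{\sigma,\sigma^p\}$ shows that $\|\mu E_p-(\mu E_p)^p\|_1=2\,\mathbb E_\mu\Delta_p$. Hence

$$\|\mu-\mu^p\|_1\le2\|\mu-\mu E_p\|_1+2\,\mathbb E_\mu\Delta_p.$$

The contribution of the first term to (6) is bounded. It tends to zero in probability by Lemma A.3, since $N_A/N\to P_X(A)>0$.

For the second term, Lemma A.1 lets us compute the expectation on an i.i.d. sample from $P$. Apply the law of large numbers for U-statistics, and symmetrize in $y,y'$. The expected contribution converges to

$$\sum_A\frac1{P_X(A)}\int_{A^2}\int_{\mathcal Y^2}\big|r(x,y)r(x',y')-r(x,y')r(x',y)\big|\,dP_Y^2\,dP_X^2.$$

The inner integral is at most $2\|r(x,\cdot)-r(x',\cdot)\|_{L^1(P_Y)}$. For $x,x'$ in the same cell, this is at most $2\|(r-\bar r)(x,\cdot)\|_1+2\|(r-\bar r)(x',\cdot)\|_1$. By (5), the limit is at most $4\varepsilon$.

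The same argument applies to the other three indices, using column pairs for $j$ and $j''$. Therefore $\bar\Gamma=\mathcal A_1\mathcal A_2\mathcal A_3\mathcal A_4\Gamma$ satisfies $\limsup\mathbb E\|\Gamma-\bar\Gamma\|_1\le16\varepsilon$.

Both $\bar\Gamma$ and $R\otimes R$ are constant on each block $A\times B\times A'\times B'$. The mass of $\bar\Gamma$ on this block is $\mathbb E[\hat P(A\times B)\hat P(A'\times B')\mid\mathcal F]$, where $\hat P$ is the empirical law of $D$. It converges in $L^1$ to $P(A\times B)P(A'\times B')$. That is the mass of $R\otimes R$ whenever no cell is empty, an event whose probability tends to one. ∎

**Proof of Theorem 3.2.** Lemma A.2 provides $q$. We first show that $\liminf\mathbb E\hat V\ge V$. Fix $K$, $\varepsilon$ and partitions as in (5), with $J$ rectangles. Since $\hat V\ge0$, we may work on the event that no cell is empty. There $R$ has total mass one.

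For arbitrary vectors $f_i,g_j,\beta$, define

$$c_\beta(i,j)=\rho_K\big(\bar S-\bar\Phi^\top\beta-\bar\Psi^\top(f_i+g_j)\big),$$

with the barred functions evaluated at $(X_i,\tilde Y_j)$. We write $\langle\cdot,\cdot\rangle$ for the entrywise bilinear pairing.

*Step 1: comparison with the population.* Independently choose a uniform row $i_A$ in each cell $A$ and a uniform column $j_B$ in each cell $B$. Define $f(x)=f_{i_A}$ on $A$ and $g(y)=g_{j_B}$ on $B$. Then $\langle R,c_\beta\rangle$ is the average, over these choices, of

$$\mathbb E_P\,\rho_K\big(\bar S-\bar\Phi^\top\beta-\bar\Psi^\top(f(X)+g(Y))\big).$$

The function $\rho_K$ is 1-Lipschitz with values in $[0,K]$. Removing the bars and using (5), we get

$$\langle R,c_\beta\rangle\ge V_K-(1+K)\varepsilon. \tag{7}$$

*Step 2: concentration of the layers.* Let $\Pi_\ell$ be the permutation matrix of $\pi_\ell$, and put $L_\ell(c)=\langle\Pi_\ell/N-R,c\rangle$. Define

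$$\zeta=\big\|\operatorname{avg}_\ell\Pi_\ell\otimes\Pi_\ell-\mathbb E[\Pi_1\otimes\Pi_1\mid\mathcal F]\big\|_{\mathrm{op}}.$$

By the matrix Hoeffding inequality (Tropp, 2012), the average of $m$ i.i.d. matrices of size $N^2\times N^2$ and norm at most one is within $O(\sqrt{\log N/m})$ of its mean in expected operator norm. Hence $\mathbb E\zeta\to0$.

Let $c$ be a complex array with $|c|\le1$ that is a sum of at most $J$ terms $z_iz'_j$, where $|z_i|,|z'_j|\le1$. Then $c'=c-\langle R,c\rangle$ is a sum of at most $J+1$ such terms. It satisfies $|c'|\le2$ and $\langle R,c'\rangle=0$. Put $\hat\Gamma=N^{-2}\operatorname{avg}_\ell\Pi_\ell\otimes\Pi_\ell$, so that $\mathbb E[\hat\Gamma\mid\mathcal F]=\Gamma$. Then

$$\operatorname{avg}_\ell|L_\ell(c)|^2=\big\langle\hat\Gamma-R\otimes R,\ c'\otimes\overline{c'}\big\rangle\le\eta:=4\|\Gamma-R\otimes R\|_1+(J+1)^2\zeta. \tag{8}$$

For the last term, each product of two rank-one terms pairs the matrix in $\zeta$ with two vectors of Euclidean norm at most $N$. The bound holds for all such $c$ at once. By Lemma A.4, $\limsup\mathbb E\eta\le64\varepsilon$.

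*Step 3: uniformity in $\beta$.* The function $K-\rho_K$ is continuous, piecewise linear and compactly supported. Its Fourier transform is therefore integrable, and

$$K-\rho_K(z)=\int e^{\mathrm i\xi z}\,\nu(d\xi)$$

for a complex measure $\nu$ of finite total variation $C_K$. Summing over the $F$ values $\varphi$ of $\Phi$, we can write

$$c_\beta=K-\sum_\varphi\int e^{-\mathrm i\xi\varphi^\top\beta}c^{\varphi,\xi}\,\nu(d\xi),\qquad c^{\varphi,\xi}(i,j)=\mathbf 1\{\bar\Phi=\varphi\}\,e^{\mathrm i\xi(\bar S-\bar\Psi^\top f_i-\bar\Psi^\top g_j)}.$$

Each $c^{\varphi,\xi}$ factors on every rectangle and does not depend on $\beta$. Also $L_\ell$ vanishes on constants. So (8) gives, for all $f$ and $g$,

$$\operatorname{avg}_\ell\sup_\beta|L_\ell(c_\beta)|\le FC_K\sqrt\eta. \tag{9}$$

*Step 4: conclusion.* In (4), replace $\rho$ by the smaller $\rho_K$, and then replace $S,\Phi,\Psi$ by their barred versions. Uniformly in the dual variables, the second change is at most

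$$\operatorname{avg}_e\big(|S_e-\bar S_e|+K\mathbf 1\{(\Phi_e,\Psi_e)\ne(\bar\Phi_e,\bar\Psi_e)\}\big).$$

This has mean at most $(1+K)\varepsilon$. The remaining objective is $\operatorname{avg}_\ell\langle\Pi_\ell/N,c_{\beta_\ell}\rangle$. By (7) and (9),

$$\liminf\mathbb E\hat V\ge V_K-2(1+K)\varepsilon-8FC_K\sqrt\varepsilon.$$

Let $\varepsilon\to0$ and then $K\to\infty$. By (4) and Lemma A.2, $\limsup\operatorname{cost}(\mathcal C)\le\tau\mathbb ES-V$.

Now let $\mathcal C'$ be any set function that is exact for $q$, and put $I=\mathbf 1\{Y\in\mathcal C'(X)\}$. Then

$$\operatorname{cost}(\mathcal C')-(\tau\mathbb ES-V)=\mathbb E\big[\rho(S-q)-(\tau-I)(S-q)\big]=\mathbb E\big[|S-q|\,|I-\mathbf 1\{S\le q\}|\big]\ge0.$$

By Theorem 3.1 this applies to $\mathcal C$, with the calibration data regarded as internal randomness. The first two limits follow.

If $P(S=q)=0$, the first limit implies $\mathbb P[Y\in\mathcal C(X)\triangle\mathcal C^*(X)]\to0$. Hence $\mathcal C^*$ is exact for every bounded $w\in\mathcal W$. For $|w|\le1$, it follows that $|\operatorname{wCD}(\mathcal C,\alpha,w)|$ is at most the probability of the symmetric difference given the calibration data. This gives the last limit. ∎

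**Lemma A.5.** Let $\Psi\equiv1$, $k>0$ and $P\in\mathcal M_k$. Then $\overline{\mathcal W}=\mathcal W$ up to null sets. Any set function that satisfies (1) and is exact for $\mathcal W_0$ is exact for all integrable $w\in\mathcal W$.

*Proof.* The measures $P$ and $P_X\otimes P_Y$ are equivalent. Suppose $w_t=f_t+g_t$ converges almost surely. By Fubini's theorem, there is a point $(x_0,y_0)$ such that each term on the right of

$$w_t(x,y)=w_t(x,y_0)+w_t(x_0,y)-w_t(x_0,y_0)$$

converges almost everywhere. So the additive functions form a closed subspace of $L^0(P)$. Adding the finite-dimensional space $\mathcal W_0$ preserves closedness.

If $f+g$ is integrable, truncate both $f$ and $g$ to $[-t,t]$. Truncation is odd and 1-Lipschitz, so the truncated sum is dominated by $|f+g|$. Now apply (1) and dominated convergence. ∎

**Proof of Theorem 3.3.** Put $\alpha_0=\min(\alpha,\tau)$. We may assume $\alpha_0n\ge1$, since costs lie in $[0,1]$. Let $b(x,y)=\mathbb P[y\in\mathcal C'(x)]-\tau$. Then $\mathbb E[b\mid X]=\mathbb E[b\mid Y]=0$ and $\mathbb Eb^2\le\alpha\tau\le\alpha_0$.

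Let $w_e=\beta_\ell+f_i+g_{\pi_\ell(i)}$ attain (4), normalized so that $\sum f_i=\sum g_j=0$. Lemma 2.3 gives $\operatorname{avg}(\tau-a_e)S_e=\operatorname{avg}\rho(S_e-w_e)\ge-\operatorname{avg}b_e(S_e-w_e)$. Thus

$$\operatorname{avg}a_eS_e-\operatorname{avg}(\tau+b_e)S_e\le|\operatorname{avg}b_ew_e|. \tag{10}$$

The left side is at most one, and its mean is the excess cost.

*Step 1: the edges are evenly spread.* Let $\delta$ be the maximum of $\|\mu-\mu E_p\|_1$ over all row and column pairs. Lemma A.3 gives $\mathbb E\delta^2\le2\log N/(\Lambda^2N^4)$. Hence $\Lambda\,\mathbb E\delta\le1/N$, and $\delta\le1/(4\Lambda N)$ with probability at least $1-32/N$.

Let $M_{ij}=\mu\{\sigma(i)=j\}$. A swap changes $\kappa$ by a factor of at most $\Lambda$. Using the column pair $\{j,j'\}$, we get $M_{ij}\le\Lambda M_{ij'}+2\Lambda\delta$. Averaging over $j$ or over $j'$ shows that, on the event above, $1/(2\Lambda N)\le M_{ij}\le2\Lambda/N$.

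Put $\hat M=\operatorname{avg}_\ell\Pi_\ell$. By the Chernoff bound, $\hat M_{ij}\notin[M_{ij}/2,2M_{ij}]$ with conditional probability at most $2e^{-mM_{ij}/8}\le2N^{-3}$. So with probability at least $1-34/N$,

$$\frac1{4\Lambda N}\le\hat M_{ij}\le\frac{4\Lambda}N\quad\text{for all }i,j. \tag{11}$$

*Step 2: the dual variables are bounded.* Comparing $w$ with the constants $0$ and $1$ gives $\hat V\le\alpha_0$. Since $\rho(z)\ge\alpha_0|z|$, we have $\operatorname{avg}|w_e|\le2$. Each $\beta_\ell$ is the mean of $w$ on layer $\ell$. Hence $\operatorname{avg}|\beta_\ell|\le2$ and $\operatorname{avg}_e|f_i+g_{\pi_\ell(i)}|\le4$. On the event (11), this gives $\operatorname{avg}_{i,j}|f_i+g_j|\le16\Lambda$. By Jensen's inequality, $\operatorname{avg}|f_i|$ and $\operatorname{avg}|g_j|$ are at most $16\Lambda$.

A minimizer $t$ of $\operatorname{avg}\rho(z_e-t)$ satisfies $|t|\le(2/\alpha_0)\operatorname{avg}|z_e|$, by comparison with $t=0$. Apply this to each dual variable with the others fixed. Along a row or column, (11) gives $\operatorname{avg}|z_e|\le3+64\Lambda^2$. Along a layer, $\operatorname{avg}|z_e|\le1+32\Lambda$. So all dual variables are $O(\Lambda^2/\alpha_0)$.

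*Step 3: the competitor is nearly balanced.* Each layer is an i.i.d. sample, so its mean of $b$ has expected absolute value at most $\sqrt{\alpha_0/N}$.

Consider row 1, and let $b_1(\sigma)=b(X_1,\tilde Y_{\sigma(1)})$. By conditional independence of the layers, the row mean of $b$ differs from $\mathbb E_\mu b_1$ by at most $\sqrt{\alpha_0/m}$ in $L^1$. For $i\ge2$, let $(x,y)$ and $(x',y')$ be the first and $i$-th pairs of $\tilde D^\sigma$, and set

$$t_i(\sigma)=\frac{r(x,y')}{r(x',y')}\big(b(x,y)-b(x,y')\big).$$

Integrating the odds ratio bound over one label shows that the fraction is at most $\Lambda$. So $|t_i|\le\Lambda$. The product $r(x,y)r(x',y')t_i$ is antisymmetric in $y,y'$. Therefore $E_{\{1,i\}}t_i=0$, and $|\mathbb E_\mu t_i|\le\Lambda\delta$.

In a sample from $P^N$, the $t_i$ are conditionally i.i.d. given the first pair, with conditional mean $b_1$. Moreover $\mathbb Et_i^2\le2\Lambda\,\mathbb Eb^2$. By Lemma A.1,

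$$\mathbb E|\mathbb E_\mu b_1|\le\mathbb E\big|b_1-\operatorname{avg}_{i\ge2}t_i\big|+\Lambda\,\mathbb E\delta\le\sqrt{2\Lambda\alpha_0/n}+1/N.$$

All rows, and by symmetry all columns, obey the same bound. Thus every row, column and layer mean of $b$ is $O(\sqrt{\Lambda\alpha_0/n})$ in $L^1$.

Finally, $\operatorname{avg}b_ew_e$ is a sum of three averages, each pairing these means with the corresponding dual variables. Steps 2 and 3 bound its expected absolute value on the event (11) by $O(\Lambda^{5/2}/\sqrt{\alpha_0n})$. The complement of (11) adds at most $34/N$ to the mean of the left side of (10). ∎

### A.2 Computational Details

When $\kappa(\sigma)>0$, a swap step needs four values of $k$. For each candidate label, the method makes at most $mT$ steps. It then solves a linear program with $mN$ variables and $md+2Nd'$ equality constraints, with least-norm tie-breaking. Theorem 3.2 permits $m=\lceil\log^2N\rceil$ and $T=\lceil N\log^2N\rceil$. Membership in the set can therefore be decided in polynomial time. As with full conformal prediction, listing the set for a continuous label space requires a search over candidates.

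## B Proofs from Section 4

Randomly reordering the calibration data changes neither the coverage, the cost, nor $\bar a$. We may therefore assume that $\mathcal C'$ is symmetric in them. Let $b(D;i)+\tau$ be the probability, over internal randomness, that $Y_i\in\mathcal C'(X_i)$ when the other $n$ pairs are used for calibration. In this appendix, $\kappa$ and $Q$ refer to $D$. By Lemma A.1 with the exact sampler, if $D\sim P^N$ with $P\in\mathcal M_k$ and $\sigma\sim Q$, then $D^\sigma\sim P^N$.

**Lemma B.1.** Let $w$ be bounded.

(a) If $\mathcal C'$ is exact for $w$ under every distribution in $\mathcal M_k$, then for each $P\in\mathcal M_k$, almost surely,

$$\sum_\sigma Q(\sigma)\sum_iw(X_i,Y_{\sigma(i)})\,b(D^\sigma;i)=0.$$

(b) If it is exact for $w$ under every distribution, then $\sum_iw(X_i,Y_i)\,b(D;i)=0$ almost surely, for each $P$.

*Proof.* (a) Call the sum $G(D)$. It is bounded and separately symmetric in the covariates and in the labels. By the resampling property above, it has mean zero under every distribution in $\mathcal M_k$.

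Let $\bar P$ be $P^N$ symmetrized separately in covariates and labels. Tilting $P$ by bounded positive functions $u'(x)$ and $v'(y)$ stays within $\mathcal M_k$. Hence

$$\int G\,\prod_iu'(x_i)\prod_jv'(y_j)\,d\bar P=0.$$

Take $u'=1+\sum_{i\le N}t_i\mathbf 1_{A_i}$ and $v'=1+\sum_{j\le N}t'_j\mathbf 1_{B_j}$, with arbitrary measurable sets and $t,t'\ge0$. The integral is a polynomial that vanishes identically. Its coefficient of $\prod t_i\prod t'_j$ is $(N!)^2\int_{\prod A_i\times\prod B_j}G\,d\bar P$. So $G=0$ almost everywhere for $\bar P$, and hence for $P^N$.

(b) Use the same argument with a single tilt $1+\sum_it_i\mathbf 1_{A_i}(x,y)$. ∎

**Lemma B.2.** Suppose $\mathcal C'$ is exact on $\mathcal M_k$ for all weights $\Psi^\top f(x)$ with bounded $f$. Then for each $P\in\mathcal M_k$, almost surely,

$$\sum_\sigma Q(\sigma)\,\Psi(X_i,Y_{\sigma(i)})\,b(D^\sigma;i)=0\quad\text{for every }i.$$

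Exactness for the weights $\Psi^\top g(y)$ gives the same identity with $i=\sigma^{-1}(j)$, for every $j$.

*Proof.* Apply Lemma B.1(a) to each coordinate of $\Psi\,\mathbf 1\{x\in A\}$, with $A$ in a countable algebra that separates points. Some such $A$ isolates the value $X_i$ among the observed covariates. So the displayed quantities sum to zero over all rows with that value. They are equal for those rows, as the substitution $\sigma\mapsto\sigma\circ(i\ i')$ shows. Hence each is zero. Columns are treated in the same way. ∎

**Proof of Theorem 4.1.** Let $\hat Q$ be the empirical law of $\sigma_1,\dots,\sigma_m$. Put $\lambda=\min_{\sigma:Q(\sigma)>0}\hat Q(\sigma)/Q(\sigma)\in[0,1]$, and define

$$a'_{(\ell,i)}=\tau+\lambda\,\frac{Q(\sigma_\ell)}{\hat Q(\sigma_\ell)}\,b(D^{\sigma_\ell};i).$$

The multiplier of $b$ lies in $[0,1]$, so $a'\in[0,1]^{m\times N}$. If $\lambda=0$, then $a'\equiv\tau$ is feasible. Otherwise every permutation in the support of $Q$ has been sampled. Lemma B.2 then gives the row and column constraints. Lemma B.1(b) gives the layer constraints, since each $D^{\sigma_\ell}$ has law $P^N$.

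Comparing the optimum with $a'$, we get

$$\operatorname{cost}(\mathcal C_m)\le\tau\,\mathbb ES+\mathbb E\Big[\lambda\sum_\sigma Q(\sigma)\operatorname{avg}_iS(X_i,Y_{\sigma(i)})\,b(D^\sigma;i)\Big].$$

For fixed $n$, we have $\lambda\to1$ in probability as $m\to\infty$. By dominated convergence, the right side tends to $\tau\mathbb ES+\mathbb E[S(X,Y)\,b(D;N)]=\operatorname{cost}(\mathcal C')$. ∎

**Proof of Proposition 4.2.** Let $P$ be uniform on $[0,1)^2$, let $k\equiv1$, and let $S=\mathbf 1\{(x-y)\bmod1\ge\tau\}$. The set $\{y:S(x,y)=0\}$ satisfies (1) and has cost zero.

By Lemma B.1(b), the $N$ inclusion probabilities $b(D;i)+\tau$ of a marginally exact procedure sum to $\tau N$. The number $L$ of pairs with score zero is $\mathrm{Binomial}(N,\tau)$. The other pairs must receive total inclusion probability at least $(\tau N-L)_+$. So the cost is at least $\mathbb E(\tau-L/N)_+$. By the central limit theorem and uniform integrability, this is $(1+o(1))\sqrt{\alpha\tau/(2\pi n)}$. ∎

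**Proof of Theorem 4.3.** Put $B_{ij}=\sum_{\sigma:\sigma(i)=j}Q(\sigma)\,b(D^\sigma;i)$. By Lemma B.1(a) and countability, almost surely,

$$\sum_{i,j}B_{ij}\,w(X_i,Y_j)=0\quad\text{for all }w\in\mathcal V. \tag{12}$$

Conditioning $Q$ on $\sigma(N)=N$ gives the rematching law of the calibration pairs alone, which preserves $P^n$. Consequently,

$$\bar a(X,Y)-\tau=\mathbb E\left[\frac{B_{NN}}{Q\{\sigma(N)=N\}}\ \middle|\ X,Y\right].$$

For a calibration dataset $z$, let $G_z$ be the set of test pairs for which (12) holds and $B_{NN}\ne0$. By the last display, almost every $(x,y)$ with $\bar a\ne\tau$ lies in $G_z$ with positive probability over $z\sim P^n$. Draw $z_1,z_2,\dots$ independently from $P^n$. By Fubini's theorem, for some realization the sets $G_{z_t}$ cover $\{\bar a\ne\tau\}$ up to a null set.

Fix one of these datasets, and write $(x_N,y_N)=(x,y)$. On $G_z$, (12) reads

$$w(x,y)=-\sum_{(i,j)\ne(N,N)}\frac{B_{ij}}{B_{NN}}\,w(x_i,y_j).$$

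The ratios are functions of $(x,y)$ that do not depend on $w$, and we take them as the basis. Each factor $w(x_i,y_j)$ depends on $x$ only, on $y$ only, or on neither. Splitting $G_z$ into countably many sets on which the ratios are bounded completes the proof. ∎

**Proof of Theorem 4.4.** Choose $N!$ distinct values of $\theta$. For each, the distribution with density proportional to $k_\theta$ belongs to $\mathcal M_{k_\theta}$ and is equivalent to the reference measure. Lemma B.2 with $\Psi\equiv1$ shows that, for almost every dataset and all the chosen values,

$$\sum_\sigma\kappa(\sigma)\,b(D^\sigma;N)\,\exp\Big(\theta\sum_i\psi(X_i,Y_{\sigma(i)})\Big)=0.$$

A nonzero linear combination of $N!$ real exponentials with distinct exponents has at most $N!-1$ real zeros, by Rolle's theorem and induction. So all the coefficients vanish. Taking $\sigma=\mathrm{id}$ gives $b(D;N)=0$ almost everywhere, and hence $\bar a=\tau$. For the second equality of (1), use the column identity, with $b(D^\sigma;\sigma^{-1}(N))$ in place of $b(D^\sigma;N)$. ∎
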